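\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\Vb}{\bar V}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\sumN}{\sum_{i=1}^N}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short and Elementary Proof of\\ Universal Gradient-Variation Regret}
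\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal online learning asks for one algorithm that is optimal for convex, exp-concave, and strongly convex losses without being told which it faces.
\citet{yu2026} recently attained the optimal gradient-variation regret for all three classes, using one gradient per round and smoothness on the feasible set only.
Their proof builds on an optimistic second-order bound for a self-tuning meta learner and on three mirror descent analyses.
We prove the same guarantee \emph{from first principles}, for a simpler algorithm with the same resources.
The meta learner is plain \textsf{Prod} with constant learning rates and \emph{no optimism}, in which the weight of the convex base learner never changes.
A single inequality then gives the convex bound and also controls every quantity that appears under a logarithm in the other two bounds.
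The constants are explicit, the iterated logarithms of the horizon in the earlier bounds disappear, and fast convergence in online games is retained.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $\x_t$ in a compact convex set $\X\subseteq\mathbb R^d$ in each of $T$ rounds. It then pays $f_t(\x_t)$ for a convex function $f_t$ chosen by the environment, and sees $\nabla f_t(\x_t)$. Its performance is measured by the regret
\begin{equation}
\Reg_T=\sumT f_t(\x_t)-\min_{\x\in\X}\sumT f_t(\x).
\end{equation}
For smooth losses, the horizon $T$ in the classical regret bounds can be replaced by the \emph{gradient variation} \citep{chiang2012},
\begin{equation}
V_T\triangleq\sum_{t=2}^T\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|^2 .
\end{equation}
A learner that knows the curvature can achieve $\Oh(\frac1\lambda\log V_T)$ on $\lambda$-strongly convex losses, $\Oh(\frac d\alpha\log V_T)$ on $\alpha$-exp-concave losses, and $\Oh(\sqrt{V_T})$ on convex losses.

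\textbf{Universal Online Learning.}
A universal learner must reach these rates knowing neither the class nor its parameter.
In terms of $T$, this was accomplished by \citet{vanerven2016} and \citet{wang2019}, and lately without an ensemble by \citet{yang2026}.
In terms of $V_T$, \citet{zhang2022} obtained the two logarithmic rates, and \citet{yan2023} added an $\Oh(\sqrt{V_T\log V_T})$ bound for convex losses.
\citet{yan2024} reached all three optimal rates when the losses are smooth on a set larger than $\X$.
Finally, \citet[Theorem~2]{yu2026} reached them under smoothness on $\X$ alone.

\textbf{Our Contributions.}
We give a short proof of this last guarantee that invokes no earlier regret bound.
Yu and Zhao state it for a particular algorithm. We establish it for a simpler one, under the same assumptions and with the same inputs, feedback, and number of base learners.
The main observation is that \emph{the meta learner does not have to adapt to gradient variation}.
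It is enough for it to have constant regret against the convex base learner, because the price in the other two cases is only the logarithm of the convex regret bound, which is $\Oh(\log V_T)$.
The individual devices are known and are credited in Section~\ref{sec:review}; the contribution is the proof obtained by combining them.
Table~\ref{tab:comparison} places the result among the earlier ones.

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting and discusses earlier analyses.
Section~\ref{sec:method} describes the aggregation rule, and Section~\ref{sec:universal} the algorithm and the main theorem.
Section~\ref{sec:games} treats games, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in the appendices.

\begin{table}[t]
\centering
\caption{\small Universal gradient-variation guarantees. Every row achieves $\Oh(\log V_T)$ for strongly convex losses and $\Oh(d\log V_T)$ for exp-concave losses. ``RVU'' records whether the bound keeps the negative movement term needed in games.}
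\label{tab:comparison}
\medskip\small
\begin{tabular}{lcccl}
\toprule
\textbf{Works}&\textbf{Convex}&\textbf{RVU}&\textbf{Smoothness}&\textbf{Meta Learner}\\
\midrule
\citet{yan2023}&$\Oh(\sqrt{V_T\log V_T})$&Yes&on $\X$&optimistic, two layers\\
\citet{yan2024}&$\Oh(\sqrt{V_T})$&No&beyond $\X$&optimistic, adaptive rates\\
\citet{yu2026}&$\Oh(\sqrt{V_T})$&Yes&on $\X$&optimistic, adaptive rates\\
\midrule
\textbf{This paper}&$\Oh(\sqrt{V_T})$&Yes&on $\X$&no optimism, constant rates\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
We first state the setting, which is that of \citet{yu2026}, and then describe the earlier proofs and what we take from them.

\subsection{Notation, Assumptions, and Definitions}
The norm $\|\cdot\|$ is Euclidean, $\|\x\|_M^2\triangleq\x^\top M\x$ for $M\succeq0$, and $\log$ is the natural logarithm.
Inside $\Oh(\cdot)$, the parameters $G,D,L$ below count as constants, $\lambda,\alpha\le1$, and $V_T$ stands for $2+V_T$.
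The empirical gradient variation and the movement of the learner are
\[
\Vb_T\triangleq\sum_{t=2}^T\|\nabla f_t(\x_t)-\nabla f_{t-1}(\x_{t-1})\|^2,
\qquad
S_T\triangleq\sum_{t=2}^T\|\x_t-\x_{t-1}\|^2 .
\]

\begin{assumption}[Boundedness]\label{ass:bounded}
For all $\x,\y\in\X$ and $t\in[T]$, $\|\x-\y\|\le D$ and $\|\nabla f_t(\x)\|\le G$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
For all $\x,\y\in\X$ and $t\in[T]$, $\|\nabla f_t(\x)-\nabla f_t(\y)\|\le L\|\x-\y\|$.
\end{assumption}
\begin{definition}[Strong Convexity and Exp-concavity]\label{def:curvature}
Suppose that $f(\x)-f(\y)\le\ip{\nabla f(\x)}{\x-\y}-q(\x,\y)$ for all $\x,\y\in\X$.
We call $f$ \emph{$\lambda$-strongly convex} if this holds with $q=\frac\lambda2\|\x-\y\|^2$, and \emph{$\alpha$-exp-concave} if it holds with $q=\frac\alpha2\ip{\nabla f(\x)}{\x-\y}^2$. We refer to both kinds of losses as \emph{curved}.
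\end{definition}

The learner knows $G$, $D$, and $T$, but not $L$, $\lambda$, $\alpha$, or $V_T$.
It can therefore work with the losses $\x\mapsto f_t(D\x)/(GD)$ on $\X/D$. This divides the regret by $GD$ and changes the parameters as follows:
\begin{equation}\label{eq:units}
(G,\,D,\,L,\,V_T,\,\lambda,\,\alpha)\ \longmapsto\ (1,\ 1,\ LD/G,\ V_T/G^2,\ \lambda D/G,\ \alpha GD).
\end{equation}
\emph{We assume $G=D=1$ from now on}, except in the statement of Theorem~\ref{thm:main}.

\subsection{Review of Existing Approaches}
\label{sec:review}
Optimistic algorithms bound the regret in terms of $\Vb_T$, and smoothness gives $\sqrt{\Vb_T}\le\sqrt{V_T}+L\sqrt{S_T}$.
\citet{yan2023} cancel $S_T$ by corrections in a three-layer ensemble. \citet{yan2024} avoid it by using Bregman divergences, which is where they need smoothness outside $\X$. See \citet{zhao2025} for both methods.

\paragraph{Corrected Gradients}
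\citet{yu2026} add a multiple of $\x_t-\x_{t-1}$ to the gradient, which puts a negative multiple of $S_T$ into any regret bound.
We keep this idea, together with their way of transferring exp-concavity to the corrected gradient. They are derived again in \eqref{eq:movement} and \eqref{eq:curved}.
The rest of their proof applies the guarantee of \textsf{Optimistic-Adapt-ML-Prod} \citep{wei2016} with a specially chosen optimism, and imports three mirror descent analyses from \citet{yan2023,yan2024}. It then estimates the gradient variation of each surrogate loss and cancels the resulting terms class by class. This is the part that we replace.

\paragraph{Aggregation Around a Fixed Expert}
\textsf{Prod} is due to \citet{cesabianchi2007}, and its version with one learning rate per expert to \citet{gaillard2014}.
\citet{evendar2008} and \citet{sani2014} freeze the weight of one expert to obtain constant regret against it.
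Closest to our method is \citet{asgari2026}, who couples adaptive gradient descent to a quadratic leader through a wealth process, and observes that the wealth is capped whenever the linearized regret is positive.
That work treats convex and strongly convex losses, with no gradient-variation or exp-concave bound.
We use the same capping argument. With an optimistic fixed expert and corrected gradients, it caps both the weights and the variation of the corrected gradients in terms of $V_T$.

\paragraph{Quadratic Surrogates}
Our surrogates for curved losses are, up to constants, those of \citet{vanerven2016} and \citet{wang2019}.
The base update is optimistic follow-the-regularized-leader \citep{rakhlin2013,mohri2016,joulani2017}.
The determinant estimate in its analysis follows \citet{hazan2007} and \citet{chiang2012}.

\section{A Fixed-Weight Method for Aggregation}
\label{sec:method}
Suppose that base learners $i=0,1,\dots,N$ propose points $\x_{t,i}\in\X$, and that a vector $\g_t$ is revealed after $\x_t$ is played. Write $r_{t,i}\triangleq\ip{\g_t}{\x_t-\x_{t,i}}$.
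Learner $0$, the \emph{anchor}, always has weight $1$. Each learner $i\in[N]$ has a constant learning rate $\eta_i$ and a weight that starts at $W_{0,i}=\eta_i$. The rule is
\begin{equation}\label{eq:meta}
\x_t=\frac{\x_{t,0}+\sumN\eta_iW_{t-1,i}\,\x_{t,i}}{1+\sumN\eta_iW_{t-1,i}},
\qquad
W_{t,i}=W_{t-1,i}\,(1+\eta_ir_{t,i}).
\end{equation}

\begin{proposition}\label{prop:meta}
If $\|\g_t\|\le\frac12$ for all $t$ and $\eta_i\in(0,1]$ for all $i\in[N]$, then the weights are positive, $\x_t\in\X$, and
\begin{align}
\sumT r_{t,0}+\sumN W_{T,i}&=\sumN\eta_i,\label{eq:meta-anchor}\\
\sumT r_{t,i}&\le\frac1{\eta_i}\log\frac{W_{T,i}}{\eta_i}+\eta_i\sumT r_{t,i}^2\qquad(i\in[N]).\label{eq:meta-other}
\end{align}
\end{proposition}
The proof is in Appendix~\ref{app:meta}.
The weight $W_{T,i}$ in \eqref{eq:meta-other} can be large. By \eqref{eq:meta-anchor}, however, it is large only if the meta learner beats the anchor by about the same amount. Once that amount exceeds the regret of the anchor, the overall regret is negative and there is nothing to prove.

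\section{Gradient-Variation Universal Online Learning}
\label{sec:universal}
Fix any $\x_0\in\X$, and set $\g_0=\mathbf 0$ and $\sigma_0=1$. For $t\ge1$, define
\begin{equation}\label{eq:gradient}
\g_t\triangleq\tfrac14\big(\nabla f_t(\x_t)+\x_t-\x_{t-1}\big),\qquad
\del_t\triangleq\g_t-\g_{t-1},\qquad
\sigma_t\triangleq\Big(1+\sum_{s=1}^t\|\del_s\|^2\Big)^{1/2}.
\end{equation}
Here $\g_t$ is the corrected gradient of \citet{yu2026}, scaled so that $\|\g_t\|\le\frac12$ and $\|\del_t\|\le1$.

\textbf{Meta Learner.} We use \eqref{eq:meta}, with the base learner for convex losses as the anchor.

\textbf{Base Learner.} All base learners follow one rule. Learner $i$ is specified by $\eta_i>0$ and matrices $M_{t,i}$, with $M_{0,i}=3I$, and proposes
\begin{equation}\label{eq:base}
\x_{t,i}=\argmin_{\x\in\X}\Big\{\ip{\g_{t-1}}{\x}+\sum_{s=0}^{t-1}h_{s,i}(\x)\Big\},
\qquad
h_{s,i}(\x)\triangleq\ip{\g_s}{\x}+2\eta_i\|\x-\x_s\|^2_{M_{s,i}} .
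\end{equation}
In particular, $\x_{1,i}=\x_0$ for every $i$, so $\x_1=\x_0$.
Let $\mathcal H\triangleq\{2^{-j}/16:\ j=0,1,\dots,\lceil\log_2T\rceil\}$. We run the following learners; the number $k_i$ appears only in the analysis.
\begin{center}
\begin{tabular}{lccc}
\toprule
Type&$\eta_i$&$M_{t,i}$ for $t\ge1$&$k_i$\\
\midrule
convex (the anchor, $i=0$)&$1/4$&$(\sigma_t-\sigma_{t-1})I$&\\
strongly convex&each value in $\mathcal H$&$I$&$1$\\
exp-concave&each value in $\mathcal H$&$4\g_t\g_t^\top$&$d$\\
\bottomrule
\end{tabular}
\end{center}
Thus $N=2|\mathcal H|$ and $\sumN\eta_i\le\frac14$. Since $\sigma_t-\sigma_{t-1}\le\|\del_t\|\le1$ and $\|\g_t\|\le\frac12$, all three types satisfy $0\preceq M_{t,i}\preceq I$ for $t\ge1$.

\begin{algorithm}[t]
\caption{Anchored \textsf{Prod} over Optimistic Leaders}
\label{alg:main}
\begin{algorithmic}[1]
\Require horizon $T$ and a point $\x_0\in\X$, in the units of \eqref{eq:units}
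\State Set $\g_0=\mathbf 0$, $\sigma_0=1$, and $W_{0,i}=\eta_i$ for $i\in[N]$.
\For{$t=1$ \textbf{to} $T$}
\State Compute $\x_{t,0},\dots,\x_{t,N}$ by \eqref{eq:base}, and play their average $\x_t$ from \eqref{eq:meta}.
\State Receive $\nabla f_t(\x_t)$, form $\g_t$ and $\sigma_t$ by \eqref{eq:gradient}, and update the weights by \eqref{eq:meta}.
\EndFor
\end{algorithmic}
\end{algorithm}

One telescoping argument, given in Appendix~\ref{app:base}, covers all the base learners.
\begin{proposition}\label{prop:base}
For every $\uu\in\X$ and $i\in[N]$,
\begin{align}
\sumT\ip{\g_t}{\x_{t,0}-\uu}&\le\tfrac32\sigma_T,\label{eq:base-anchor}\\
\sumT\ip{\g_t}{\x_{t,i}-\uu}&\le6\eta_i+2\eta_i\sumT\|\x_t-\uu\|^2_{M_{t,i}}+\frac{k_i\log\sigma_T}{4\eta_i}-\eta_i\sumT r_{t,i}^2 .\label{eq:base-other}
\end{align}
\end{proposition}

Algorithm~\ref{alg:main} collects the steps. We state its guarantee in the original units and prove it in Appendix~\ref{app:main}.
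\begin{theorem}\label{thm:main}
Let $K\triangleq12+2(LD/G+2)^2+2\sqrt{V_T}/G$. Under Assumptions~\ref{ass:bounded} and~\ref{ass:smooth}, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le
\begin{cases}
417\max\{GD,\,G^2/\lambda\}\log K=\Oh\big(\frac1\lambda\log V_T\big)&\text{if every $f_t$ is $\lambda$-strongly convex},\\[1.5mm]
417\,d\max\{GD,\,1/\alpha\}\log K=\Oh\big(\frac d\alpha\log V_T\big)&\text{if every $f_t$ is $\alpha$-exp-concave},\\[1.5mm]
GD\,K=\Oh\big(\sqrt{V_T}\big)&\text{if every $f_t$ is convex}.
\end{cases}
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Adding \eqref{eq:meta-anchor} to \eqref{eq:base-anchor} and using the negative movement term gives
\begin{equation}\label{eq:key}
\Reg_T+4\sumN W_{T,i}+2\sigma_T\le K .
\end{equation}
This contains the convex bound. It also shows that, unless the regret is negative, $\sigma_T$ and all the final weights are at most $K$.
Now add \eqref{eq:meta-other} to \eqref{eq:base-other} for a learner whose $\eta_i$ matches the curvature. The sums of $r_{t,i}^2$ cancel, the curvature absorbs the quadratic term in $\uu$, and both logarithms are $\Oh(\log K)$.
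\end{proof}

We compare Theorem~\ref{thm:main} with Theorem~2 of \citet{yu2026} in three respects.

\textbf{(1) Regret Bounds.} The assumptions and the rates agree. Their meta regret carries factors that grow with the logarithm of the number of base learners, that is, with $\log\log T$, and their $\Oh(\cdot)$ notation suppresses these. The bounds above depend on $T$ only through $V_T$.

\textbf{(2) Efficiency.} Both algorithms query one gradient per round and run $2\lceil\log_2T\rceil+3$ base learners. The objective in \eqref{eq:base} is a quadratic whose coefficients are running sums. Each base learner therefore needs one projection onto $\X$ per round, in a matrix norm for the exp-concave type and in the Euclidean norm otherwise.

\textbf{(3) Analysis.} Proposition~\ref{prop:meta} takes the place of the theorem of \citet{wei2016} and of the design of its optimism. Proposition~\ref{prop:base} takes the place of the three mirror descent analyses. As \eqref{eq:base} does not linearize the surrogates, their gradient variation never has to be estimated. Smoothness is used once, to prove \eqref{eq:key}, and no term inside a logarithm has to be cancelled.

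\section{Application to Fast Convergence in Online Games}
\label{sec:games}
The simpler algorithm keeps the negative movement term on which fast convergence in games depends. Consider a game $\min_{\x\in\X}\max_{\y\in\Y}f(\x,\y)$ with $f$ convex in $\x$ and concave in $\y$. In round $t$, the two players face the losses $f(\cdot,\y_t)$ and $-f(\x_t,\cdot)$.

\begin{assumption}\label{ass:game}
The sets $\X$ and $\Y$ are compact and convex, of diameter at most $1$. On $\X\times\Y$, each of $\nabla_\x f$ and $\nabla_\y f$ has norm at most $1$ and changes by at most $L(\|\x-\x'\|+\|\y-\y'\|)$ between $(\x,\y)$ and $(\x',\y')$.
\end{assumption}

\begin{theorem}\label{thm:game}
For convex losses with $G=D=1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rvu}
\Reg_T\le18+\tfrac32\sqrt{\Vb_T}-\tfrac14S_T .
\end{equation}
Under Assumption~\ref{ass:game}, if both players run the algorithm, then $\Reg_T^\x+\Reg_T^\y\le36+18L^2$. Against an arbitrary opponent, a player who runs it has regret $\Oh(\sqrt T)$, and $\Oh(\frac1\lambda\log T)$ if that player's losses are $\lambda$-strongly convex.
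\end{theorem}
Inequality \eqref{eq:rvu} is a bound of the ``regret bounded by variation in utilities'' (RVU) type of \citet{syrgkanis2015}. The theorem, proved in Appendix~\ref{app:game}, recovers the guarantees of \citet[Theorem~3]{yu2026}.

\section{Conclusion}
\label{sec:conclusion}
The optimal universal gradient-variation bounds need neither optimism nor adaptive learning rates in the meta learner. When the weight of the convex base learner is held fixed, the proof of the convex bound also controls the logarithms in the two curved cases. The result is a self-contained proof of the guarantee of \citet{yu2026}, with explicit constants and no further dependence on the horizon.

\section*{AI-use Statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Asgari(2026)]{asgari2026} K.~Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
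\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Chiang et~al.(2012)]{chiang2012} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.
\bibitem[Even-Dar et~al.(2008)]{evendar2008} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem[Gaillard et~al.(2014)]{gaillard2014} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Hazan et~al.(2007)]{hazan2007} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Joulani et~al.(2017)]{joulani2017} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. arXiv:1709.02726, 2017.
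\bibitem[Mohri and Yang(2016)]{mohri2016} M.~Mohri and S.~Yang. Accelerating online convex optimization via adaptive prediction. In \emph{AISTATS}, 2016.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.
\bibitem[Sani et~al.(2014)]{sani2014} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NIPS}, 2014.
\bibitem[Syrgkanis et~al.(2015)]{syrgkanis2015} V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E. Schapire. Fast convergence of regularized learning in games. In \emph{NIPS}, 2015.
\bibitem[van Erven and Koolen(2016)]{vanerven2016} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NIPS}, 2016.
\bibitem[Wang et~al.(2019)]{wang2019} G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. In \emph{UAI}, 2019.
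\bibitem[Wei et~al.(2016)]{wei2016} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. In \emph{NIPS}, 2016.
\bibitem[Yan et~al.(2023)]{yan2023} Y.-H. Yan, P.~Zhao, and Z.-H. Zhou. Universal online learning with gradient variations: A multi-layer online ensemble approach. In \emph{NeurIPS}, 2023.
\bibitem[Yan et~al.(2024)]{yan2024} Y.-H. Yan, P.~Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. In \emph{NeurIPS}, 2024.
\bibitem[Yang et~al.(2026)]{yang2026} W.~Yang, M.~Schliserman, P.~Zhao, T.~Koren, and L.~Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
\bibitem[Yu and Zhao(2026)]{yu2026} H.~Yu and P.~Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
\bibitem[Zhang et~al.(2022)]{zhang2022} L.~Zhang, G.~Wang, J.~Yi, and T.~Yang. A simple yet universal strategy for online convex optimization. In \emph{ICML}, 2022.
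\bibitem[Zhao et~al.(2025)]{zhao2025} P.~Zhao, Y.-H. Yan, H.~Yu, and Z.-H. Zhou. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937, 2025.
\end{thebibliography}

\newpage
\appendix

\section{Omitted Details in Section~\ref{sec:method}}
\label{app:meta}
\begin{proof}[Proof of Proposition~\ref{prop:meta}]
If the weights $W_{t-1,i}$ are positive, then $\x_t\in\X$ and $|\eta_ir_{t,i}|\le\frac12$, so the weights $W_{t,i}$ are positive too.
The definition of $\x_t$ says that $(\x_t-\x_{t,0})+\sumN\eta_iW_{t-1,i}(\x_t-\x_{t,i})=\mathbf 0$.
Taking the inner product with $\g_t$ gives $r_{t,0}+\sumN(W_{t,i}-W_{t-1,i})=0$, and summing over $t$ gives \eqref{eq:meta-anchor}.
For \eqref{eq:meta-other}, apply $\log(1+z)\ge z-z^2$, valid for $z\ge-\frac12$, to each term of $\log(W_{T,i}/\eta_i)=\sumT\log(1+\eta_ir_{t,i})$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:universal}}

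\subsection{Proof of Proposition~\ref{prop:base}}
\label{app:base}
\begin{proof}
Fix $i\in\{0,\dots,N\}$ and drop it from $\eta_i$, $M_{t,i}$, and $h_{t,i}$. Let $F_t\triangleq\sum_{s=0}^th_s$ and $A_t\triangleq I+\sum_{s=1}^tM_s$.

The point $\y=\x_{t,i}$ minimizes $\phi\triangleq F_{t-1}+\ip{\g_{t-1}}{\cdot}$ over $\X$. The quadratic part of $\phi$ is $2\eta\|\cdot\|_P^2$, where
\[
P=\sum_{s=0}^{t-1}M_s=A_t+2I-M_t\succeq A_t+M_t .
\]
By first-order optimality, $\phi(\x)\ge\phi(\y)+2\eta\|\x-\y\|^2_{A_t+M_t}$ for all $\x\in\X$.
Since $F_t(\x)=\phi(\x)+\ip{\del_t}{\x}+2\eta\|\x-\x_t\|^2_{M_t}$, it follows that
\begin{align*}
F_t(\x)&\ge F_{t-1}(\y)+\ip{\g_t}{\y}+\Big[\ip{\del_t}{\x-\y}+2\eta\|\x-\y\|^2_{A_t}\Big]+2\eta\Big[\|\x-\y\|^2_{M_t}+\|\x-\x_t\|^2_{M_t}\Big]\\
&\ge\min_\X F_{t-1}+\ip{\g_t}{\y}-\frac1{8\eta}\|\del_t\|^2_{A_t^{-1}}+\eta\|\x_t-\y\|^2_{M_t},
\end{align*}
where each bracket was minimized over $\x\in\mathbb R^d$.
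Minimize the left side over $\X$ and sum over $t$. Using $\min_\X F_0=0$, $\min_\X F_T\le F_T(\uu)$, and $h_0(\uu)\le6\eta$, we get
\begin{equation}\label{eq:leader}
\sumT\ip{\g_t}{\x_{t,i}-\uu}\le6\eta+2\eta\sumT\|\x_t-\uu\|^2_{M_t}+\frac{\Lambda}{8\eta}-\eta\sumT\|\x_t-\x_{t,i}\|^2_{M_t},
\end{equation}
where $\Lambda\triangleq\sumT\|\del_t\|^2_{A_t^{-1}}$. It remains to bound $\Lambda$. Recall that $\|\del_t\|^2=\sigma_t^2-\sigma_{t-1}^2\le1$.

For the \emph{convex} type, $A_t=\sigma_tI$, so $\Lambda=\sumT(\sigma_t^2-\sigma_{t-1}^2)/\sigma_t\le2(\sigma_T-1)$. Also $\sumT\|\x_t-\uu\|_{M_t}^2\le\sigma_T-1$. With $\eta=\frac14$, \eqref{eq:leader} gives \eqref{eq:base-anchor}.

For the \emph{strongly convex} type, $A_t=(1+t)I\succeq\sigma_t^2I$. The inequality $1-z\le\log(1/z)$ gives $\Lambda\le\sumT(1-\sigma_{t-1}^2/\sigma_t^2)\le2\log\sigma_T$.

For the \emph{exp-concave} type, $\del_s\del_s^\top\preceq2\g_s\g_s^\top+2\g_{s-1}\g_{s-1}^\top$ implies $A_t\succeq B_t\triangleq I+\sum_{s=1}^t\del_s\del_s^\top$. Since $B_{t-1}=B_t-\del_t\del_t^\top$ and $B_T\preceq\sigma_T^2I$, the same inequality gives
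\[
\Lambda\le\sumT\|\del_t\|^2_{B_t^{-1}}=\sumT\Big(1-\frac{\det B_{t-1}}{\det B_t}\Big)\le\log\det B_T\le2d\log\sigma_T .
\]
For the last two types, $M_t\succeq\g_t\g_t^\top$, so $\|\x_t-\x_{t,i}\|^2_{M_t}\ge r_{t,i}^2$. Hence \eqref{eq:leader} gives \eqref{eq:base-other}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
By \eqref{eq:units} we may take $G=D=1$, so that $K=12+2(L+2)^2+2\sqrt{V_T}\ge20$. Let $\uu$ minimize $\sumT f_t$ over $\X$, and put
\[
a_t\triangleq\ip{\nabla f_t(\x_t)}{\x_t-\uu},\qquad b_t\triangleq\ip{\x_t-\x_{t-1}}{\x_t-\uu},\qquad R\triangleq\sumT\ip{\g_t}{\x_t-\uu}=\frac14\sumT(a_t+b_t).
\]

\paragraph{Regret Decomposition.}
For every $i$, $R$ is the sum of the meta regret $\sumT r_{t,i}$ and the base regret $\sumT\ip{\g_t}{\x_{t,i}-\uu}$.
Summing the identity $2b_t=\|\x_t-\x_{t-1}\|^2+\|\x_t-\uu\|^2-\|\x_{t-1}-\uu\|^2$ gives $2\sumT b_t\ge S_T-1$. Therefore
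\begin{equation}\label{eq:movement}
\Reg_T\le\sumT a_t\le4R+\tfrac12-\tfrac12S_T .
\end{equation}
Next, $\|4\del_1\|\le1$, and for $t\ge2$,
\[
4\del_t=\big(\nabla f_t(\x_t)-\nabla f_{t-1}(\x_{t-1})\big)+(\x_t-\x_{t-1})-(\x_{t-1}-\x_{t-2}).
\]
The triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:variation}
4\sigma_T\le5+\sqrt{\Vb_T}+2\sqrt{S_T}\le5+\sqrt{V_T}+(L+2)\sqrt{S_T},
\end{equation}
where the second step adds and subtracts $\nabla f_{t-1}(\x_t)$ and uses Assumption~\ref{ass:smooth}.

\paragraph{Regret Analysis for Convex Losses.}
Adding \eqref{eq:meta-anchor} and \eqref{eq:base-anchor} gives $R+\sumN W_{T,i}\le\frac14+\frac32\sigma_T$. By \eqref{eq:movement},
\begin{equation}\label{eq:prekey}
\Reg_T+4\sumN W_{T,i}\le\tfrac32+6\sigma_T-\tfrac12S_T .
\end{equation}
Add $2\sigma_T$ to both sides, and apply \eqref{eq:variation} and then $2cz-z^2/2\le2c^2$:
\[
\Reg_T+4\sumN W_{T,i}+2\sigma_T\le12+2\sqrt{V_T}+2(L+2)\sqrt{S_T}-\tfrac12S_T\le K .
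\]
This proves \eqref{eq:key}. As the weights are positive, $\Reg_T\le K$.

\paragraph{Regret Analysis for Curved Losses.}
Let $\kappa=\min\{1,\lambda\}$ for $\lambda$-strongly convex losses, and $\kappa=\min\{1,\alpha\}$ for $\alpha$-exp-concave losses.
Let $M_t$ and $k$ be the matrices and the number $k_i$ of the corresponding type of base learner, and let $Q\triangleq\sumT\|\x_t-\uu\|^2_{M_t}$.
We must show that $\Reg_T\le417\,k\log K/\kappa$. In both cases,
\begin{equation}\label{eq:curved}
\Reg_T\le4R+\tfrac12-\tfrac\kappa2Q .
\end{equation}
For strongly convex losses, this is Definition~\ref{def:curvature} combined with the second inequality in \eqref{eq:movement}.
For exp-concave losses, the same two facts give $\Reg_T\le4R+\frac12-\frac\kappa2\big(\sumT a_t^2+S_T\big)$, and $Q=\frac14\sumT(a_t+b_t)^2\le\sumT a_t^2+S_T$ because $|b_t|\le\|\x_t-\x_{t-1}\|$.

We may assume $\Reg_T>1/\kappa$, since otherwise the claim holds. Then \eqref{eq:key} and the trivial bound $\Reg_T\le T$ give
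\[
1/\kappa<\min\{K,T\},\qquad\sigma_T\le K,\qquad W_{T,i}\le K/4\quad(i\in[N]).
\]
As $1/T<\kappa\le1$, some learner $i$ of the corresponding type has $\eta\triangleq\eta_i\in(\kappa/32,\kappa/16]$. For this learner, $W_{T,i}/\eta\le8K^2\le K^3$.
Adding \eqref{eq:meta-other} and \eqref{eq:base-other} therefore gives
\[
R\le6\eta+2\eta Q+\frac{(3+k/4)\log K}{\eta}.
\]
Substitute this into \eqref{eq:curved}. The coefficient of $Q$ is $8\eta-\kappa/2\le0$, and $24\eta+\frac12\le2\le\log K$. Hence
\[
\Reg_T\le2+\frac{32(12+k)\log K}{\kappa}\le\frac{417\,k\log K}{\kappa}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:games}}
\label{app:game}
\begin{proof}[Proof of Theorem~\ref{thm:game}]
By \eqref{eq:prekey} and the first inequality in \eqref{eq:variation}, neither of which uses smoothness,
$\Reg_T\le9+\frac32\sqrt{\Vb_T}+3\sqrt{S_T}-\frac12S_T$.
Since $3\sqrt{S_T}\le9+\frac14S_T$, this gives \eqref{eq:rvu}.

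Suppose both players run the algorithm, and let $p^2$ and $q^2$ be their movements $S_T$. By Assumption~\ref{ass:game}, $\sqrt{\Vb_T}\le L(p+q)$ for each player. Adding the two instances of \eqref{eq:rvu} gives
\[
\Reg_T^\x+\Reg_T^\y\le36+3L(p+q)-\tfrac14(p^2+q^2)\le36+18L^2 .
\]
Against an arbitrary opponent, a player's losses satisfy Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} with $V_T\le4T$, so Theorem~\ref{thm:main} gives the remaining claims.
\end{proof}

\end{document}
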